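# Limits of error-free clustering under dependence of class numbers

Claude

*Autonomous unpublished manuscript*

The paper determines how much a dependence between class numbers can reduce the risk of clustering $n$ observations into $L$ classes, when the dependence is restricted only one position at a time. If changing one class number alters the prior probability by a bounded factor, independent class numbers are most favourable, for every error tolerance. Next it is assumed only that each class number, given any values of all the others, has Bayes error at least $\varepsilon$. The probability of error-free clustering is then at most $\exp(-\varepsilon n/(e\ln L))$. For fixed $\varepsilon\le 1/5$ its supremum is $(1-2\varepsilon)^{(1+o(1))n/\log_2L}$ as $L\to\infty$ and $n/\ln L\to\infty$, and Gaussian classes attain this rate. For first-order Markov chains with unrestricted $L$ the supremum is $(1-\varepsilon)^{\lceil n/2\rceil}$.

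**Keywords:** clustering, dependent class numbers, lower bounds for risk, local Bayes error.

## 1. Introduction. Two local models of dependence

Let $q_1,\dots,q_L$ be known probability densities in $R^N$, $L\ge2$, and let $S=\{1,\dots,L\}$. The vector of class numbers $D^o=(d_1^o,\dots,d_n^o)$ has a known distribution $P(D)$, $D\in S^n$. Given $D^o$, the observations $X=(x_1,\dots,x_n)$ are independent, and $x_t$ has density $q_{d_t^o}$. A decision rule (DR) $\hat D=\hat D(X)$ has the risk
$$r(\delta_o)=P\{\|\hat D-D^o\|>\delta_o\},$$
where $\|\cdot\|$ counts the positions in which two vectors differ. This is the setting of Kharin and Zhuk (1995).

For a nonnegative vector or array $v$, write $|v|$ for the sum of its entries. For $v\in R_+^L$ put
$$a(v)=\int\Big(\sum_iv_iq_i(x)-\max_iv_iq_i(x)\Big)dx=\int\min_j\sum_{i\ne j}v_iq_i(x)\,dx. \tag{1}$$
If $|v|=1$, this is the Bayes error for one observation with prior $v$. By the second expression, $a$ is nondecreasing, positively homogeneous and superadditive, hence concave. A *line* of a function on $S^n$ is the vector in $R^L$ obtained by fixing all its arguments but one.

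**MODEL 1.1** *Model $R$ (bounded ratios). For given constants $0<c_{ij}<\infty$, all lines of $P$ belong to the cone*
$$K=\{v\in R_+^L:\ v_i\le c_{ij}v_j\ \text{ for } i\ne j\}.$$

**MODEL 1.2** *Model $A(\varepsilon)$ (local ambiguity), $0<\varepsilon<1$. Every line $v$ of $P$ satisfies $a(v)\ge\varepsilon|v|$.*

Thus in $A(\varepsilon)$ a statistician who is told all class numbers but one still errs with probability at least $\varepsilon$, whatever values are disclosed. Model $R$ implies $A(\varepsilon_*)$ whenever
$$\varepsilon_*=\min\{a(v):v\in K,\ |v|=1\} \tag{2}$$
is positive.

Kharin and Zhuk (1995, Theorem 2.3 and Corollary 2.1) consider Gaussian classes at a common Mahalanobis distance $\Delta$ and compare $D^o$ with its one-position modifications. For $c_{ij}=e^C$ their argument gives
$$r(0)\ge1-\Phi(\Delta/2+C/\Delta)^n, \tag{3}$$
where $\Phi$ is the standard normal distribution function. They state this bound for the probability of exactly one error. Their proof, however, estimates the probability that some modification is more likely than $D^o$, and so we read it as (3).

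We ask what is the strongest conclusion that such one-position information permits. Section 2 answers the question for model $R$. Sections 3–5 treat $A(\varepsilon)$, where the answer is different: dependence can reduce the exponent by a factor of order $\ln L$, and by no more.

Disclosing class numbers is a classical way of bounding an error probability (Forney 1972). Kaddouri and Ndaoud (2026) use it for Gaussian hidden Markov models. In $A(\varepsilon)$ it gives at once $E\|\hat D-D^o\|\ge\varepsilon n$, but this still allows error-free clustering with probability $1-\varepsilon$. The binomial bound of Section 2, for two classes and uninformative observations, corresponds to a theorem of Steinke et al. (2023) on differential privacy. The closest analogue of Sections 3–5 known to us is the parallel repetition theorem of Raz (1998). Its exponent is also divided by the logarithm of an alphabet size, and Feige and Verbitsky (2002) showed that this is necessary up to a doubly logarithmic factor. That theorem concerns independent copies of a game and is not used here.

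## 2. The exact risk bound under bounded ratios

Let $I(D,\hat D)\in\{0,1\}^n$ be the vector of the indicators of $d_t\ne\hat d_t$.

**THEOREM 2.1** *In model $R$, let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $\varepsilon_*$. For every DR and every coordinatewise nonincreasing $g:\{0,1\}^n\to R_+$,*
$$E\,g(I(D^o,\hat D))\le E\,g(\xi_1,\dots,\xi_n).$$
*In particular, $r(\delta_o)\ge P\{\xi_1+\dots+\xi_n>\delta_o\}$ for all $\delta_o$. Equality holds for the point-by-point Bayes DR when the class numbers are independent and distributed according to a minimizer in (2).*

**Proof.** Call $f:S^n\to R_+$ admissible if all its lines lie in $K$. Nonnegative linear combinations, pointwise maxima and pointwise minima of admissible functions are admissible. We show by induction on $n$ that, for all admissible $f$ and nonincreasing $g\ge0$,
$$U_n(f,g):=\int\max_{\hat D}\sum_Df(D)\,g(I(D,\hat D))\prod_tq_{d_t}(x_t)\,dX\le|f|\,Eg(\xi).$$
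The case $n=0$ is trivial. For $n\ge1$ fix $x_n$ and define on $S^{n-1}$
$$f_0(D')=\max_if(D',i)q_i(x_n),\qquad f_1(D')=\min_j\sum_{i\ne j}f(D',i)q_i(x_n).$$
Both functions are admissible, and their sum is $\sum_if(D',i)q_i(x_n)$.

Put $g_b=g(\cdot,b)$, so that $g_0\ge g_1$. For every value of $\hat d_n$ and every $I'\in\{0,1\}^{n-1}$,
$$\sum_if(D',i)q_i(x_n)\,g(I',\mathbf 1\{i\ne\hat d_n\})\le f_0(D')g_0(I')+f_1(D')g_1(I').$$
Maximize the two resulting sums separately over $\hat d_1,\dots,\hat d_{n-1}$. The induction hypothesis gives
$$U_n(f,g)\le Eg_0\int|f_0|\,dx_n+Eg_1\int|f_1|\,dx_n.$$
The two integrals add up to $|f|$. By (1) and (2), the second is at least $\varepsilon_*|f|$. Since $Eg_0\ge Eg_1$, the right side is at most $|f|\big((1-\varepsilon_*)Eg_0+\varepsilon_*Eg_1\big)$, which completes the induction.

Taking $f=P$ proves the inequality. In the independent case the error indicators are themselves independent with mean $\varepsilon_*$. ■

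**COROLLARY 2.1** *For equidistant Gaussian classes with a common covariance matrix and $c_{ij}=e^C$, every DR has $r(0)\ge1-(1-\varepsilon_C)^n$, where*
$$\varepsilon_C=\frac{e^C\,\Phi(-\Delta/2-C/\Delta)+\Phi(-\Delta/2+C/\Delta)}{1+e^C}.$$
*For $L=2$ the bound is attained for all $n$, $\Delta$ and $C$.*

**Proof.** For $L=2$, concavity puts the minimum (2) at an endpoint, where it equals $\varepsilon_C$. For general $L$, a vector $v\in K$ is the sum of its restrictions to all pairs of classes, divided by $L-1$. Superadditivity gives $a(v)\ge\varepsilon_C|v|$. ■

The bound (3) has $\Phi(-\Delta/2-C/\Delta)$ in place of $\varepsilon_C$. For fixed $\Delta$, the ratio of $\varepsilon_C$ to this quantity tends to infinity with $C$.

**COROLLARY 2.2** *In model $A(\varepsilon)$ with $L=2$, the number of errors of every DR stochastically dominates the binomial distribution with parameters $n,\varepsilon$.*

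**Proof.** The probability vectors with $a(v)\ge\varepsilon$ form a closed segment that contains neither $(1,0)$ nor $(0,1)$. The segment generates a cone $K$ as in model $R$, with $\varepsilon_*\ge\varepsilon$. ■

Note that Corollary 2.2 fails for three classes. Let $n=2$ and $\varepsilon<1/3$, and let $q_1=q_3$ have support disjoint from that of $q_2$. Give probability $(1-2\varepsilon)/3$ to each of $(1,1),(2,3),(3,2)$, and $\varepsilon/3$ to every other pair. Then $A(\varepsilon)$ holds, but the optimal DR is error-free with probability $1-5\varepsilon/3>(1-\varepsilon)^2$.

## 3. The risk bound under local ambiguity

The cone $\{v:a(v)\ge\varepsilon|v|\}$ is convex, but it need not be closed under maxima. We therefore replace the maximum over decisions by a softer operation, which leaves this cone by a controlled factor only.

**THEOREM 3.1** *In model $A(\varepsilon)$, for every DR, $0\le\theta\le1$ and $0<\rho\le1$ (with $0^0=1$),*
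$$E\,\theta^{\rho\|\hat D-D^o\|}\le\big(1-\rho(1-\theta)\varepsilon L^{-\rho}\big)^n. \tag{4}$$

**Proof.** Let $\mathcal V_t$ be the convex hull of the functions $D\mapsto\theta^{\|D-D'\|}$ on $S^t$, where $D'\in S^t$, and let $\mathcal V_0=\{1\}$. Define
$$M_t=\sum_{d_{t+1},\dots,d_n}\int\max_{V\in\mathcal V_t}\sum_{d_1,\dots,d_t}P(D)\,V(d_1,\dots,d_t)^\rho\prod_{s\le t}q_{d_s}(x_s)\,dx_1\cdots dx_t.$$
Then $M_0=1$, and $M_n$ is at least the left side of (4). We compare $M_t$ with $M_{t-1}$.

Fix $x_1,\dots,x_{t-1}$ and $d_{t+1},\dots,d_n$. For $k\in S^{t-1}$ and $i\in S$ put
$$f_k(i)=P(k,i,d_{t+1},\dots,d_n)\prod_{s<t}q_{k_s}(x_s),\qquad g_i=\max_{V\in\mathcal V_{t-1}}\sum_kf_k(i)V(k)^\rho.$$
The fixed values contribute $|g|$ to $M_{t-1}$.

Any $W\in\mathcal V_t$ has the form
$$W(k,i)=\big(1-(1-\theta)(1-\pi_i)\big)W_i(k),\qquad W_i\in\mathcal V_{t-1},$$
where $\pi$ is the distribution of the last coordinate of $D'$ in the mixture defining $W$. Using $(1-z)^\rho\le1-\rho z$, we get
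$$\sum_{k,i}f_k(i)q_i(x_t)W(k,i)^\rho\le\sum_ig_iq_i(x_t)-\rho(1-\theta)\Big(\sum_ig_iq_i(x_t)-\max_ig_iq_i(x_t)\Big).$$
After integration over $x_t$, the contribution to $M_t$ is therefore at most
$$|g|-\rho(1-\theta)a(g). \tag{5}$$

Let $V_i$ attain the maximum defining $g_i$. Put $\bar V=L^{-1}\sum_iV_i\in\mathcal V_{t-1}$ and $\bar g=\sum_k\bar V(k)^\rho f_k$. Since $\bar V\ge V_i/L$, we have $L^{-\rho}g\le\bar g\le g$. The vector $\bar g$ is a nonnegative combination of lines of $P$, and so
$$a(g)\ge a(\bar g)\ge\varepsilon|\bar g|\ge\varepsilon L^{-\rho}|g|.$$
With (5) this yields $M_t\le\big(1-\rho(1-\theta)\varepsilon L^{-\rho}\big)M_{t-1}$, and (4) follows. ■

**COROLLARY 3.1** *In model $A(\varepsilon)$, for every DR and $0<u\le1$,*
$$1-r(0)\le\exp\Big(-\frac{\varepsilon n}{e\ln L}\Big),\qquad 1-r\big((1-u)\varepsilon n\big)\le\exp\Big(-\frac{u^3\varepsilon n}{16\ln L}\Big). \tag{6}$$

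**Proof.** For the first bound take $\theta=0$ and $\rho=1/\ln L$ if $L\ge3$, and use Corollary 2.2 if $L=2$. For the second take $\theta=e^{-u/2}$ and $\rho=u/(2\ln L)$. By (4) and Markov's inequality, the probability is at most $\exp(-n\rho\varepsilon B)$, where
$$B=(1-e^{-u/2})e^{-u/2}-\tfrac u2(1-u)\ge\tfrac u2\big(1-\tfrac{3u}4\big)-\tfrac u2(1-u)=\tfrac{u^2}8.\qquad■$$

The factor $\ln L$ disappears under the bounded-distance condition $C_2$ of Kharin and Zhuk (1995).

**COROLLARY 3.2** *In model $A(\varepsilon)$, let the classes be Gaussian with a common covariance matrix and Mahalanobis distances at most $\Delta$. Then every DR satisfies*
$$1-r(0)\le\big(1-\min\{\varepsilon/2,\ \Phi(-\Delta/2)\}\big)^n.$$

**Proof.** Use (5) with $\rho=1$ and $\theta=0$. Let $g_j$ be the largest coordinate of $g$. The vector $\sum_kV_j(k)f_k$ is at most $g$ and has $j$-th coordinate $g_j$, so $a(g)\ge\varepsilon g_j$. This suffices if $g_j\ge|g|/2$.

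Otherwise $g/|g|$ lies in the polytope $\{0\le v_i\le1/2,\ |v|=1\}$. Its vertices are the uniform distributions on pairs of classes, so concavity gives $a(g)\ge\Phi(-\Delta/2)|g|$. ■

## 4. An example. The case of Markov dependence

Denote by $s(n,L,\varepsilon)$ the supremum of $P\{\hat D=D^o\}$ over all densities, all distributions $P$ satisfying $A(\varepsilon)$, and all DRs.

In the following example a block of observations usually carries a complete description of its own class numbers. Whether the description is present cannot be learned without the whole block. The device used to hide it is additive secret sharing (see Karnin et al. 1983).

**THEOREM 4.1** *Let $b\ge2$ and $k\ge1$ be integers, $L\ge b(b^k+1)$ and $\varepsilon<1-1/b$. Then*
$$s(n,L,\varepsilon)\ge\Big(1-\frac{b\varepsilon}{b-1}\Big)^{\lceil n/k\rceil}. \tag{7}$$
*This remains true if the supremum is restricted to univariate Gaussian classes with unit variance and distinct means.*

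**Proof.** Put $m=b^k+1$ and fix $\beta$ with $b\varepsilon/(b-1)<\beta<1$. Index the classes by pairs $(y,z)$, where $y\in\{0,\dots,m-1\}$ and $z\in\{1,\dots,b\}$. Class $(y,z)$ has mean $My+z/M$, with $M>b$ large. Any further classes receive probability zero.

Divide the positions into $\lceil n/k\rceil$ independent blocks of lengths $\ell\le k$. Generate each block as follows.

1. Choose $z_1,\dots,z_\ell$ independently and uniformly.
2. With probability $\beta$, independently of these values, put $\sigma=0$. Otherwise let $\sigma\in\{1,\dots,b^\ell\}$ be the lexicographic rank of $(z_1,\dots,z_\ell)$.
3. Choose $y_1,\dots,y_\ell$ uniformly subject to $\sum_ty_t\equiv\sigma\pmod m$, and put $d_t^o=(y_t,z_t)$.

Any $\ell-1$ of the $y$'s are uniform and independent of $(z_1,\dots,z_\ell,\sigma)$. Hence, given all class numbers except $d_t^o$, the event $\sigma=0$ still has probability $\beta$. On this event $y_t$ is determined and $z_t$ is uniform.

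The conditional distribution of $d_t^o$ thus dominates $\beta$ times the uniform distribution on $b$ classes with a common $y$. The Bayes error for these $b$ classes does not depend on $y$ and tends to $1-1/b$ as $M\to\infty$. Since $a$ is nondecreasing, $A(\varepsilon)$ holds for large $M$.

Consider the DR that rounds $x_t/M$ to find $y_t$, computes $\sigma$ in each block, and reads off the $z$'s when $\sigma\ne0$. As $M\to\infty$, all $y_t$ are found with probability tending to one. The lower limit of the probability of no error is therefore at least $(1-\beta)^{\lceil n/k\rceil}$. Now let $\beta$ decrease to $b\varepsilon/(b-1)$. ■

Take $b=2$ and
$$k_L=\lfloor\log_2(L-2)\rfloor-1,\qquad L\ge6.$$
Then (7) shows that, for $\varepsilon\le1/4$ and fixed $u$, the order $\varepsilon/\ln L$ of both exponential rates in (6) cannot be improved.

**THEOREM 4.2** *Let $0<\varepsilon<1$. Over all $L$, all densities, all homogeneous first-order Markov chains satisfying $A(\varepsilon)$, and all DRs, the supremum of $P\{\hat D=D^o\}$ equals $(1-\varepsilon)^{\lceil n/2\rceil}$.*

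**Proof.** Disclose the class numbers at even positions. The pairs $(d_t^o,x_t)$ at odd positions become independent of each other and of the remaining observations. Each of these $d_t^o$ is distributed as a normalized line of $P$. The best conditional probability of finding them all is therefore a product of $\lceil n/2\rceil$ factors, each at most $1-\varepsilon$.

Conversely, use the construction of Theorem 4.1 with $k=2$. Independent blocks of length at most two form a first-order Markov chain. It becomes homogeneous if each position is given its own translated copy of the classes. It remains to let $b\to\infty$ in (7). ■

## 5. The case of increasing number of classes

We now show that the example with $b=2$ has the asymptotically exact exponent, including its constant.

**THEOREM 5.1** *Fix $0<\varepsilon\le1/5$. There are numbers $\eta_L\to0$, depending only on $\varepsilon$ and $L$, such that for all $n\ge1$ and $L\ge6$*
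$$(1-2\varepsilon)^{\lceil n/k_L\rceil}\le s(n,L,\varepsilon)\le(1-2\varepsilon)^{(1-\eta_L)n/\log_2L}. \tag{8}$$

**Proof.** The left inequality is (7). For the right one we bound a maximum by a power sum, as in Arimoto (1973), and integrate a differential inequality, in the manner of the Herbst argument (see Ledoux 2001).

*Step 1. Reduction to one position.* For $0\le\rho<1$ put $\alpha=1/(1-\rho)$ and
$$w(D,X)=P(D)\prod_tq_{d_t}(x_t),\qquad\Lambda(X)=\Big(\sum_Dw(D,X)^\alpha\Big)^{1/\alpha},\qquad Z(\rho)=\int\Lambda\,dX.$$
Then $Z(0)=1$, and every DR has $P\{\hat D=D^o\}\le\int\max_Dw\,dX\le Z(\rho)$.

Where $\Lambda>0$, let $V(D\mid X)=(w/\Lambda)^\alpha$. This is a distribution on $S^n$, and differentiation shows that its entropy equals $-\partial\ln\Lambda/\partial\rho$. By the chain rule, the entropy is at least $\sum_tH_t(X)$, where $H_t(X)$ is the conditional entropy under $V$ of $d_t$ given all other class numbers. The entropy is at most $n\ln L$ and $\Lambda\le\sum_Dw$, so we may differentiate under the integral:
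$$-Z'(\rho)\ge\sum_t\int\Lambda H_t\,dX. \tag{9}$$

Fix $T>0$. Let $\ln L>T$ and $0<\rho\le T/\ln L$, and put
$$\tau=L^{-\rho}\in[e^{-T},1],\qquad\Gamma=\frac{2\varepsilon\tau\ln2}{1-2\varepsilon+2\varepsilon\tau}\le2\varepsilon\ln2.$$
We shall prove that, for each $t$ and all fixed $x_s$, $s\ne t$,
$$\int\Lambda H_t\,dx_t\ge(\Gamma-\zeta)\int\Lambda\,dx_t,\qquad\zeta=\frac{2T}{\ln L}+2e^{4T}\Big(\frac{T(1+T)}{\ln L}+\frac2{L^2}\Big). \tag{10}$$

Write $x=x_t$ and $i=d_t$, and let $k$ stand for the remaining class numbers. Then $w=f_k(i)q_i(x)$, where $a(f_k)\ge\varepsilon|f_k|$. If all $f_k$ vanish, (10) is trivial. Otherwise scale them by a common factor so that $\int\Lambda\,dx=1$.

Define the probability measure $Q(k,dx)=V(k\mid x)\Lambda(x)\,dx$, and work on the set where its density is positive. Put
$$v_i=V(i\mid k,x),\qquad h=-\sum_iv_i\ln v_i,\qquad p=1-\max_iv_i.$$
The left side of (10) is $H=\int h\,dQ$. Since $\Gamma<1$, we may assume $H\le1$.

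*Step 2. A comparison measure.* Put
$$\nu_i(k)=\frac{f_k(i)^\alpha}{\sum_{k'}f_{k'}(i)^\alpha}\quad(0/0=0),\qquad\mu(k)=\max_i\nu_i(k).$$
Then $\sum_k\mu(k)\le L$, and $V(k\mid x)=\sum_iV(i\mid x)\nu_i(k)\le\mu(k)$. Define
$$u=\frac{V(k\mid x)}{\mu(k)}\in(0,1],\qquad dR=u^{-\rho}dQ,\qquad G=\max\{u^\rho,\tau\},\qquad d\tilde Q=G\,dR.$$
The measure $\tilde Q-Q$ is nonnegative, with density $\Lambda(x)\mu(k)(\tau u^{1-\rho}-u)_+$. By the inequality $z^{1-\rho}\le(1-\rho)z+\rho$,
$$\tau u^{1-\rho}-u=\frac{(Lu)^{1-\rho}-Lu}{L}\le\frac\rho L.$$
Hence $\tilde Q-Q$ has total mass at most $\rho$. Since $G\ge\tau$ and $h\le\ln L$, it follows that
$$\int dR\le\frac2\tau,\qquad\int h\,dR\le\frac{H+\rho\ln L}{\tau}\le\frac{1+T}\tau. \tag{11}$$

*Step 3. Use of local ambiguity.* The identity $w=\Lambda V^{1-\rho}$ gives
$$v_i^{1-\rho}R(k,dx)=\mu(k)^\rho f_k(i)q_i(x)\,dx.$$
Multiply the inequalities $a(f_k)\ge\varepsilon|f_k|$ by $\mu(k)^\rho$ and add them. We obtain
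$$\int\max_iv_i^{1-\rho}\,dR\le(1-\varepsilon)\int\sum_iv_i^{1-\rho}\,dR. \tag{12}$$
The integrand on the left is at least $1-p$.

To bound the integrand on the right, distinguish two cases. If $v_i\ge L^{-3}$, then $v_i^{1-\rho}-v_i\le\tau^{-3}\rho\,v_i\ln(1/v_i)$, because $e^z-1\le ze^z$. If $v_i<L^{-3}$, then $v_i^{1-\rho}\le\tau^{-3}L^{-3}$. Thus
$$\sum_iv_i^{1-\rho}\le1+\tau^{-3}(\rho h+L^{-2}).$$
From (11) and (12) we conclude that
$$\int(p-\varepsilon)\,dR\ge-\tau^{-4}\big(\rho(1+T)+2L^{-2}\big). \tag{13}$$

*Step 4. From error to entropy.* We use the following known inequality (see Feder and Merhav 1994). A distribution whose largest probability is $1-p$ has entropy at least $\varphi(p)$, where $\varphi$ is the convex piecewise linear function through the points $(1-1/j,\ \ln j)$, $j=1,2,\dots$.

The first two slopes of $\varphi$ are $2\ln2$ and $6\ln(3/2)$. For $\varepsilon\le1/5$ we have $2\ln2/(1-2\varepsilon)<6\ln(3/2)$. Hence $h\ge\psi(p)$, where
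$$\psi(p)=\begin{cases}2p\ln2,&0\le p\le1/2,\\[2pt] \ln2+\dfrac{2\ln2}{1-2\varepsilon}\,(p-1/2),&1/2\le p\le1.\end{cases}$$
Note also that $0\le\psi\le2$.

For all $G\in[\tau,1]$ and $p\in[0,1]$,
$$G\,(\psi(p)-\Gamma)\ge\frac\Gamma\varepsilon\,(p-\varepsilon). \tag{14}$$
At $p=0$ this follows from $G\le1$. At $p=1/2$ it follows from $G\ge\tau$ and the identity $\tau(\ln2-\Gamma)=(\Gamma/\varepsilon)(1/2-\varepsilon)$. Between these points both sides are affine. For $p>1/2$ the slope on the left is at least $2\tau\ln2/(1-2\varepsilon)\ge\Gamma/\varepsilon$.

Integrate (14) with respect to $R$. The left side becomes $\int(\psi-\Gamma)\,d\tilde Q$, which is at most $H+2\rho-\Gamma$ by Step 2. The right side is bounded below by means of (13) and $\Gamma/\varepsilon<2$. This gives $H\ge\Gamma-\zeta$, which is (10).

*Step 5. Integration in $\rho$.* By (9) and (10), $-(\ln Z)'\ge n(\Gamma-\zeta)$. Integration over $0\le\rho\le T/\ln L$ yields
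$$-\ln s(n,L,\varepsilon)\ge\frac n{\log_2L}\Big(-\ln\big(1-2\varepsilon+2\varepsilon e^{-T}\big)-\frac{T\zeta}{\ln2}\Big).$$
The expression in parentheses does not depend on $n$. Letting first $L\to\infty$ and then $T\to\infty$ proves (8). ■

Theorems 2.1 and 5.1 also bound the largest sample size for which the risk $r(0)$ can be kept within a level $\gamma\in(0,1)$. In model $R$ with $\varepsilon_*>0$ it is exactly $\lfloor\ln(1-\gamma)/\ln(1-\varepsilon_*)\rfloor$. In model $A(\varepsilon)$ with fixed $\varepsilon\le1/5$, and with the most favourable densities, it lies between $k_L\lfloor\lambda\rfloor$ and $(1+o(1))\lambda\log_2L$ as $L\to\infty$, where $\lambda=\ln(1-\gamma)/\ln(1-2\varepsilon)$.

Some restriction on $\varepsilon$ in Theorem 5.1 is necessary. At $\varepsilon=2/5$, the example (7) with $b=3$ exceeds the right side of (8) when $L$ and $n/\ln L$ are large. The exact constant for $\varepsilon>1/5$ is not determined here.
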